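# High-Probability Bounds for the Temporal Difference Learning Algorithm via a Single Moment Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the high-probability bound of Samsonov, Tiapkin, Naumov and Moulines for tail-averaged TD(0) with linear function approximation and a universal step size. We place the last iterate, the running sum of the iterates and a constant in one vector, and apply Taylor's formula to the $p$-th power of its norm. This yields a linear scalar recursion, from which the theorem follows. No estimate for random matrix products and no martingale inequality is needed. The resulting bound is also stronger: the step size need not depend on the discount factor or the sample size, and the stochastic terms do not depend on the step size.

## 1 Introduction

The aim of this paper is to simplify the high-probability analysis of temporal difference (TD) learning with linear function approximation. The algorithm is due to Sutton (1988), and Tsitsiklis and Van Roy (1997) proved its convergence. Deviation bounds are harder to obtain, because the noise in each update grows with the current error. Earlier work dealt with this by projecting the iterates (Patil et al., 2023) or by tuning the step size to the unknown feature covariance (Li et al., 2023). The main theorem of Samsonov et al. (2024, Theorem 4) shows that tail-averaged TD(0) needs neither. We refer to that paper as [STNM].

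The proof in [STNM] has three stages. First, products of the random update matrices are shown to be stable in $L^p$, through a matrix binomial expansion. Next, the last iterate is bounded by the Rosenthal inequality of Pinelis (1994). Finally, two more applications of that inequality bound the average. We replace all three stages by one recursion.

**Contributions.**

- We prove a moment bound for averaged linear stochastic approximation (LSA), Theorem 1, and deduce a strengthened form of the main theorem of [STNM], Theorem 3. **The complete proof is Appendices A and B.** It uses only Taylor's formula, convexity, and the Cauchy–Schwarz and Markov inequalities.
- The exponential stability lemma of [STNM] becomes the noiseless case of the same recursion. Sections 4 and 5, which the main theorem does not need, treat their variants with optimal variance and with Markov data.

**Related works.** The following papers are closest to ours.

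- [STNM] supplies the setting and the target statements. The identity that links the averaged error to a martingale is used there and in Mou et al. (2020), and goes back to the analysis of averaging by Polyak and Juditsky (1992).
- Lakshminarayanan and Szepesvári (2018) showed that TD(0) is mean-square stable for a range of step sizes independent of the discount factor. The second inequality in our assumption A2 expresses this known fact. It also follows from the Dirichlet form description of TD in Ollivier (2018) and Liu and Olshevsky (2021).
- Kobeissi and Berthier (2026) prove a fast rate that involves the dimension but not the smallest eigenvalue of the feature covariance. Mitra (2024) gives a short inductive analysis for Markov data. Both concern the mean squared error.
- Lee and Orabona (2026) prove high-probability bounds along a Markov trajectory without dropping data. They use decreasing step sizes, and bound the iterates before treating the average by martingale concentration.

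Expanding a power of the norm one step at a time is a standard technique; see Bach and Moulines (2013), Gadat and Panloup (2017) and Butyrin et al. (2026). Bach (2014) bounds the moments of a potential that involves both the last and the averaged iterate. What we add is the vector (9). Its first block dissipates enough to absorb the multiplicative noise of the averaging martingale, and its constant coordinate takes the place of Rosenthal's inequality.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|u\|_\Sigma^2=u^\top\Sigma u$. The relation $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$. We set $0^0=1$.

## 2 A general LSA result

Let $(\mathbf A_k,\mathbf b_k)_{k\ge1}$ be random pairs in $\mathbb R^{d\times d}\times\mathbb R^d$. Given $\theta_0\in\mathbb R^d$ and a step size $\alpha>0$, define

$$
\theta_k=\theta_{k-1}-\alpha(\mathbf A_k\theta_{k-1}-\mathbf b_k),\qquad 
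\bar\theta_{n_0,n}=\frac1{n-n_0}\sum_{k=n_0}^{n-1}\theta_k. \tag{1}
$$

**A1.** *The pairs $(\mathbf A_k,\mathbf b_k)$ are i.i.d. and bounded, with mean $(\bar{\mathbf A},\bar{\mathbf b})$, and $\|\mathbf A_1\|\le2$.*

**A2.** *There is $\rho>0$ such that, for all $u\in\mathbb R^d$,*

$$
u^\top\bar{\mathbf A}u\ge\rho\|u\|^2,\qquad \mathbb E\|\mathbf A_1u\|^2\le2\,u^\top\bar{\mathbf A}u .
$$

By A2 the matrix $\bar{\mathbf A}$ is invertible, and we put $\theta_\star=\bar{\mathbf A}^{-1}\bar{\mathbf b}$. The noise at the solution, $\xi_k=\mathbf A_k\theta_\star-\mathbf b_k$, is centered. Let $\sigma^2=\mathbb E\|\xi_1\|^2$ and $B=\operatorname{ess\,sup}\|\xi_1\|$.

**Theorem 1.** *Assume A1 and A2. For $p\ge2$, $0<\alpha\le1/(16p)$ and $0\le n_0<n$,*

$$
(n-n_0)\,\mathbb E^{1/p}\big[\|\bar{\mathbf A}(\bar\theta_{n_0,n}-\theta_\star)\|^p\big]
\le 6\sigma\sqrt{pn}+9pB+\frac2\alpha(1-\alpha\rho)^{n_0/2}\|\theta_0-\theta_\star\| .
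$$

*Proof sketch.* Let $\Delta_k=\theta_k-\theta_\star$. After the burn-in, $M_k=\Delta_k+\alpha\sum_{n_0\le j<k}\bar{\mathbf A}\Delta_j$ is a martingale, and $M_n-\Delta_n$ is a multiple of the vector to be bounded. We follow $X_k=(\Delta_k,M_k,h)$, where the constant $h$ is chosen so that each step has length at most $\|X_{k-1}\|/p$. A second-order expansion of $\|\cdot\|^p$ then applies. By A2, the drift of $\Delta_k$ absorbs the multiplicative noise in both blocks. Hence $\mathbb E^{2/p}[\|X_k\|^p]$ grows by at most $16\alpha^2p\sigma^2$ per step, and forgets the initial error geometrically during the burn-in. The full proof is in Appendix A. $\square$

Exponential stability is a consequence of this recursion and is not used in its proof.

**Corollary 1.** *Under the assumptions of Theorem 1, for all $u\in\mathbb R^d$ and $n\ge1$,*

$$
\mathbb E^{1/p}\big[\|(\mathrm I-\alpha\mathbf A_n)\cdots(\mathrm I-\alpha\mathbf A_1)u\|^p\big]\le(1-\alpha\rho)^{n/2}\|u\|\le(1-\alpha\rho/2)^n\|u\| .
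$$

## 3 TD learning with i.i.d. samples

Consider a Markov decision process on a general state space, with transition kernel $P$, rewards $r(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$. Fix a policy $\pi$. Let $P_\pi$ be the induced kernel on states, $\mu$ its invariant distribution, and $\varphi$ a feature map with values in $\mathbb R^d$. The assumptions are those of [STNM].

**TD1.** *The tuples $(s_k,a_k,s_k')$ are i.i.d., with $s_k\sim\mu$, $a_k\sim\pi(\cdot|s_k)$ and $s_k'\sim P(\cdot|s_k,a_k)$.*

**TD2.** *We have $\sup_s\|\varphi(s)\|\le1$, and the smallest eigenvalue $\lambda$ of $\Sigma=\mathbb E_\mu[\varphi(s)\varphi(s)^\top]$ is positive.*

TD(0) is the recursion (1) with

$$
\mathbf A_k=\varphi(s_k)\{\varphi(s_k)-\gamma\varphi(s_k')\}^\top,\qquad \mathbf b_k=\varphi(s_k)\,r(s_k,a_k).
$$

Its target is the TD fixed point $\theta_\star=\bar{\mathbf A}^{-1}\bar{\mathbf b}$. We put $R=1+\|\theta_\star\|_\Sigma$.

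For $n\ge2$, the tail average $\bar\theta_n$ denotes either $\bar\theta_{\lceil n/2\rceil,n}$ or $\bar\theta_{\lfloor n/2\rfloor+1,n+1}$. Both conventions occur in [STNM], and our results hold for each.

**Lemma 1.** *Under TD1 and TD2, assumptions A1 and A2 hold with $\rho=(1-\gamma)\lambda$. Moreover, $\sigma\le2R$, $B\le2R/\sqrt\lambda$, and*

$$
(1-\gamma)\sqrt\lambda\,\|u\|_\Sigma\le\|\bar{\mathbf A}u\|\qquad\text{for all }u\in\mathbb R^d. \tag{2}
$$

Inserting these values in Theorem 1 gives a moment bound.

**Theorem 2.** *Assume TD1 and TD2. For $p\ge2$, $n\ge2$ and $0<\alpha\le1/(16p)$, we have $\mathbb E^{1/p}[\|\bar\theta_n-\theta_\star\|_\Sigma^p]\lesssim\mathcal E(n,p)$, where*

$$
\mathcal E(n,p)=\frac{R\sqrt p}{(1-\gamma)\sqrt{\lambda n}}+\frac{Rp}{(1-\gamma)\lambda n}
+\frac{(1-\alpha(1-\gamma)\lambda)^{n/4}}{\alpha(1-\gamma)\sqrt\lambda\,n}\|\theta_0-\theta_\star\| . \tag{3}
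$$

Markov's inequality turns this into the main theorem. All three statements are proved in Appendix B.

**Theorem 3.** *Assume TD1 and TD2. Let $\varepsilon>0$, $\delta\in(0,1)$, $\ell=\max\{2,\log(1/\delta)\}$ and $0<\alpha\le1/(16\ell)$. There is an absolute constant $C$ such that $\|\bar\theta_n-\theta_\star\|_\Sigma\le\varepsilon$ with probability at least $1-\delta$ whenever*

$$
n\ge C\left(\frac{R^2\ell}{(1-\gamma)^2\lambda\varepsilon^2}+\frac{R\ell}{(1-\gamma)\lambda\varepsilon}
+\frac{\log(\mathrm e+\|\theta_0-\theta_\star\|/\varepsilon)}{\alpha(1-\gamma)\lambda}\right). \tag{4}
$$

**Discussion and comparison.** Theorem 4 of [STNM] assumes $\alpha\le(1-\gamma)/(128\log(n/\delta))$. Up to further logarithmic factors, its sample complexity is

$$
\frac{R^2\log(1/\delta)}{(1-\gamma)^2\lambda\varepsilon^2}\left(1+\frac{\alpha\log(1/\delta)}{(1-\gamma)\lambda}\right)
+\frac{R\log(1/\delta)}{\sqrt\alpha\,(1-\gamma)^{3/2}\lambda\varepsilon}
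+\frac{\log(\|\theta_0-\theta_\star\|/\varepsilon)}{\alpha(1-\gamma)\lambda}, \tag{5}
$$

where, as usual, each logarithm is read as at least $1$. Since $\ell\le3\log(n/\delta)$ for $n\ge2$, every step size allowed there is allowed in Theorem 3. Each term of (4) is at most a constant times the corresponding term of (5). Thus Theorem 3 contains their theorem in full.

It also removes the bracket in the first term of (5). That bracket forces a choice in [STNM] between a small variance term and fast forgetting of the initial error. Table 1 shows the effect of removing it.

*Table 1. Step sizes and terms of the sample complexity, without logarithmic factors.*

| Result | Step size | Coefficient of $R^2/\varepsilon^2$ | Steps to forget $\theta_0$ |
|---|---|---|---|
| [STNM], tuned step | $(1-\gamma)\lambda$ | $(1-\gamma)^{-2}\lambda^{-1}$ | $(1-\gamma)^{-2}\lambda^{-2}$ |
| [STNM], universal step | $1-\gamma$ | $(1-\gamma)^{-2}\lambda^{-2}$ | $(1-\gamma)^{-2}\lambda^{-1}$ |
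| Theorem 3, universal step | $1$ | $(1-\gamma)^{-2}\lambda^{-1}$ | $(1-\gamma)^{-1}\lambda^{-1}$ |

Theorem 2 with $p=2$ contains the mean-square bound [STNM, Theorem 3], because $(1-x)^{n/4}\le(1-x/2)^{n/2}$. Corollary 1 and Lemma 1 contain the stability result [STNM, Lemma 2], with the threshold $(1-\gamma)/(128p)$ raised to $1/(16p)$.

## 4 On the optimal variance term

Let $\Sigma^{\rm opt}$ be the covariance matrix of $\Sigma^{1/2}\bar{\mathbf A}^{-1}\xi_1$. For the second moment, A2 also gives a bound whose leading term is governed by this matrix.

**Theorem 4.** *Assume TD1 and TD2. For $n\ge2$ and $0<\alpha\le1/4$,*

$$
\begin{aligned}
\mathbb E^{1/2}\big[\|\bar\theta_n-\theta_\star\|_\Sigma^2\big]\lesssim{}&\sqrt{\frac{\operatorname{Tr}\Sigma^{\rm opt}}{n}}
+\frac{R\sqrt\alpha}{(1-\gamma)\sqrt{\lambda n}}+\frac{R}{\sqrt\alpha\,(1-\gamma)^{3/2}\lambda n}\\
&+\frac{(1-\alpha(1-\gamma)\lambda)^{n/4}}{\alpha(1-\gamma)\sqrt\lambda\,n}\|\theta_0-\theta_\star\| .
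\end{aligned} \tag{6}
$$

The proof is in Appendix C. This recovers [STNM, Theorem 5] in the form established in their Appendix C. The second term here is smaller by a factor $\sqrt{(1-\gamma)\lambda}$.

## 5 TD learning with Markov samples

We now replace TD1 by the following assumption, in which $\mathrm d_{\rm TV}(\nu,\nu')=\sup_E|\nu(E)-\nu'(E)|$.

**TD3.** *The tuples $(s_k,a_k,s_{k+1})$, $1\le k\le n$, come from one trajectory of $\pi$ with an arbitrary initial law. There is an integer $t_{\rm mix}\ge1$ such that $\mathrm d_{\rm TV}(P_\pi^k(\cdot|s),P_\pi^k(\cdot|s'))\le4^{-\lfloor k/t_{\rm mix}\rfloor}$ for all $s,s',k$.*

As in Patil et al. (2023) and [STNM], the algorithm keeps only every $q$-th tuple.

**Theorem 5.** *Assume TD2 and TD3. Let $\delta\in(0,1/3)$, and let $\ell$ and $\alpha$ be as in Theorem 3. Put $L=\log(n/\delta)$ and $q=\lceil t_{\rm mix}L/\log4\rceil$, and suppose that $N=\lfloor n/q\rfloor\ge2$. Run TD(0) on the tuples with indices $q,2q,\dots,Nq$. Then, with probability at least $1-3\delta$,*

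$$
\|\bar\theta_N-\theta_\star\|_\Sigma\lesssim\mathcal E(N,\ell).
$$

*For $\alpha=(1-\gamma)/(128L)$ we have, with the same probability,*

$$
\|\bar\theta_N-\theta_\star\|_\Sigma\lesssim\frac{R\,t_{\rm mix}^{1/2}L}{(1-\gamma)\lambda\sqrt n}
+\exp\left\{-\frac{(1-\gamma)^2\lambda n}{2048\,t_{\rm mix}L^2}\right\}\frac{t_{\rm mix}L^2\,\|\theta_0-\theta_\star\|}{(1-\gamma)^2\lambda n}. \tag{7}
$$

The proof is in Appendix D.

**Discussion.** Inequality (7) is [STNM, Theorem 6] with $2048$ in the exponent in place of the printed $128$. Some increase of that constant is necessary. Take a single state with $\varphi=1$, $r=0$ and $t_{\rm mix}=1$. As $n\to\infty$, the error equals

$$
|\theta_0|\exp\{-(\log2+o(1))(1-\gamma)^2n/(128L^2)\},
$$

where $\log2<1$ and $\theta_0$ can be arbitrarily large.

## 6 Conclusion

The high-probability bound for TD(0) with a universal step size follows from the two quadratic inequalities of A2 and one moment recursion. This route bypasses the abstract LSA theorems of [STNM], which take exponential stability as a hypothesis, and we do not reprove them. Nor do we treat their higher-moment analogue of Theorem 4. It would be interesting to adapt the recursion to Markov data without dropping samples.

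## Appendix A. Proofs of Section 2

**Lemma 2.** *Let $p\ge2$, and let $x,y$ be Euclidean vectors with $\|y\|\le\|x\|/p$. Then*

$$
\|x+y\|^p\le\|x\|^p+p\|x\|^{p-2}\big(\langle x,y\rangle+2p\|y\|^2\big). \tag{8}
$$

*Proof.* The function $z\mapsto\|z\|^p$ has gradient $p\|z\|^{p-2}z$, and its Hessian has norm $p(p-1)\|z\|^{p-2}$. On the segment from $x$ to $x+y$ we have $\|z\|^{p-2}\le(1+1/p)^{p}\|x\|^{p-2}\le\mathrm e\|x\|^{p-2}$. Apply Taylor's formula and use $\mathrm e/2\le2$. $\square$

### A.1 Proof of Theorem 1

Let $\mathbb E_{k-1}$ denote expectation given the first $k-1$ pairs. Put $\Delta_k=\theta_k-\theta_\star$ and $g_k=\mathbf A_k\Delta_{k-1}+\xi_k$. Then $\Delta_k=\Delta_{k-1}-\alpha g_k$ and $\mathbb E_{k-1}g_k=\bar{\mathbf A}\Delta_{k-1}$. Define

$$
X_k=(\Delta_k,\,M_k,\,h)\in\mathbb R^{2d+1},\qquad M_k=\Delta_k+\alpha\sum_{n_0\le j<k}\bar{\mathbf A}\Delta_j,\qquad h=6\alpha pB. \tag{9}
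$$

Each $X_k$ is bounded, and $M_k=\Delta_k$ for $k\le n_0$. The increment $Y_k=X_k-X_{k-1}$ is

$$
Y_k=\begin{cases}-\alpha\,(g_k,\ g_k,\ 0),&k\le n_0,\\[2pt] -\alpha\,(g_k,\ g_k-\mathbb E_{k-1}g_k,\ 0),&k>n_0.\end{cases}
$$

**Size of a step.** Both $g_k$ and $\mathbb E_{k-1}g_k$ have norm at most $2\|\Delta_{k-1}\|+B$. Since $\alpha p\le1/16$,

$$
\|Y_k\|\le3\alpha\,(2\|\Delta_{k-1}\|+B)\le\frac{\|\Delta_{k-1}\|}{2p}+\frac h{2p}\le\frac{\|X_{k-1}\|}p .
$$

So (8) applies with $x=X_{k-1}$ and $y=Y_k$.

**Drift of a step.** Let $D=\Delta_{k-1}^\top\bar{\mathbf A}\Delta_{k-1}$ and $c=16\alpha^2p\sigma^2$. By A2, $\mathbb E_{k-1}\|g_k\|^2\le4D+2\sigma^2$. Centering does not increase a second moment, so

$$
2p\,\mathbb E_{k-1}\|Y_k\|^2\le4p\alpha^2(4D+2\sigma^2)\le\alpha D+c/2 .
$$

The linear term $\mathbb E_{k-1}\langle X_{k-1},Y_k\rangle$ equals $-\alpha D$ for $k>n_0$ and $-2\alpha D$ for $k\le n_0$. In the latter case we also have $D\ge\rho\|\Delta_{k-1}\|^2=\rho(\|X_{k-1}\|^2-h^2)/2$. With $\eta_k=\alpha\rho\,\mathbf 1\{k\le n_0\}$, inequality (8) therefore gives, in both cases,

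$$
\mathbb E_{k-1}\|X_k\|^p\le\|X_{k-1}\|^p+\frac p2\|X_{k-1}\|^{p-2}\big(c+\eta_kh^2-\eta_k\|X_{k-1}\|^2\big). \tag{10}
$$

**The recursion.** Let $v_k=\mathbb E^{2/p}[\|X_k\|^p]$ and $w=(1-\eta_k)v_{k-1}+\eta_kh^2+c$. We have $w\ge0$, because $\rho\le\|\bar{\mathbf A}\|\le2$ gives $\eta_k\le1$. Take expectations in (10) and use Jensen's inequality, $\mathbb E\|X_{k-1}\|^{p-2}\le v_{k-1}^{p/2-1}$. This yields

$$
v_k^{p/2}\le v_{k-1}^{p/2}+\frac p2\,v_{k-1}^{p/2-1}(w-v_{k-1})\le w^{p/2},
$$

where the last step holds because the convex function $t\mapsto t^{p/2}$ lies above its tangent at $v_{k-1}$. Hence

$$
v_k-h^2\le(1-\eta_k)(v_{k-1}-h^2)+c .
$$

Since $v_0-h^2=2\|\Delta_0\|^2$, we obtain for all $n\ge n_0$

$$
v_n\le16\alpha^2p\sigma^2n+36\alpha^2p^2B^2+2(1-\alpha\rho)^{n_0}\|\Delta_0\|^2 . \tag{11}
$$

Finally, $\alpha(n-n_0)\bar{\mathbf A}(\bar\theta_{n_0,n}-\theta_\star)=M_n-\Delta_n$, and this vector has norm at most $\sqrt2\|X_n\|$. The left side of Theorem 1 is thus at most $\sqrt{2v_n}/\alpha$. The claim follows from (11), since $\sqrt{32}\le6$ and $\sqrt{72}\le9$. $\square$

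### A.2 Proof of Corollary 1

Take $\mathbf b_k=0$, $\theta_0=u$ and $n_0=n$ in (11). Then $\sigma=B=0$ and $X_n=(\Delta_n,\Delta_n,0)$, where $\Delta_n=(\mathrm I-\alpha\mathbf A_n)\cdots(\mathrm I-\alpha\mathbf A_1)u$. $\square$

## Appendix B. Proofs of Section 3

### B.1 Proof of Lemma 1

TD1 and TD2 give A1 and $\lambda\le1$. Fix $u$, and put $x=\varphi(s_1)^\top u$ and $y=\varphi(s_1')^\top u$. Since $\mu$ is invariant, $\mathbb Ex^2=\mathbb Ey^2=\|u\|_\Sigma^2$. By Cauchy–Schwarz,

$$
u^\top\bar{\mathbf A}u=\mathbb E[x(x-\gamma y)]\ge(1-\gamma)\|u\|_\Sigma^2\ge(1-\gamma)\lambda\|u\|^2 .
$$

The identity $(x-\gamma y)^2=2x(x-\gamma y)-x^2+\gamma^2y^2$ gives

$$
\mathbb E\|\mathbf A_1u\|^2\le\mathbb E(x-\gamma y)^2=2u^\top\bar{\mathbf A}u-(1-\gamma^2)\|u\|_\Sigma^2\le2u^\top\bar{\mathbf A}u .
$$

This proves A2. Next, $(1-\gamma)\|u\|_\Sigma^2\le\|u\|\|\bar{\mathbf A}u\|\le\lambda^{-1/2}\|u\|_\Sigma\|\bar{\mathbf A}u\|$, which proves (2).

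For $u=\theta_\star$ we have $\|\xi_1\|\le|x|+|y|+1$. Hence $\sigma\le2\|\theta_\star\|_\Sigma+1\le2R$ and $B\le2\|\theta_\star\|+1\le2R/\sqrt\lambda$. $\square$

### B.2 Proofs of Theorems 2 and 3

Under either convention for $\bar\theta_n$, the burn-in is at least $n/2$, the window has at least $n/3$ terms, and the final index is at most $2n$. Theorem 1 and Lemma 1 therefore give Theorem 2.

Now take $p=\ell$. By Markov's inequality, a nonnegative random variable exceeds $\mathrm e$ times its $L^\ell$ norm with probability at most $\mathrm e^{-\ell}\le\delta$. Thus

$$
\|\bar\theta_n-\theta_\star\|_\Sigma\lesssim\mathcal E(n,\ell)\quad\text{with probability at least }1-\delta. \tag{12}
$$

Assume (4) with $C\ge4$. The first two terms of $\mathcal E(n,\ell)$ are at most $\varepsilon/\sqrt C$ and $\varepsilon/C$. Since $\alpha(1-\gamma)\sqrt\lambda\,n\ge\alpha(1-\gamma)\lambda n\ge1$, the third is at most

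$$
\mathrm e^{-\alpha(1-\gamma)\lambda n/4}\|\Delta_0\|\le(\mathrm e+\|\Delta_0\|/\varepsilon)^{-C/4}\|\Delta_0\|\le\mathrm e^{1-C/4}\varepsilon .
$$

Choosing $C$ large enough proves Theorem 3. $\square$

## Appendix C. Proof of Theorem 4

We keep the notation of Appendix A. Let the averaging window be $n_0\le k<n_0+m$, so that $n_0\ge n/2$ and $m\ge n/3$. All sums below run over this window.

Put $u_k=\mathbb E\|\Delta_k\|^2$ and $D_k=\mathbb E[\Delta_k^\top\bar{\mathbf A}\Delta_k]\ge\rho u_k$. For $\alpha\le1/4$,

$$
u_{k+1}\le u_k-2\alpha D_k+\alpha^2(4D_k+2\sigma^2)\le u_k-\alpha D_k+2\alpha^2\sigma^2 .
$$

Iterating gives $u_k\le U:=(1-\alpha\rho)^{n_0}\|\Delta_0\|^2+2\alpha\sigma^2/\rho$ for $k\ge n_0$. Summing gives $\alpha\sum D_k\le U+2\alpha^2\sigma^2m$. By (1),

$$
\alpha m\,\bar{\mathbf A}(\bar\theta_n-\theta_\star)=-\alpha\sum\xi_{k+1}+(\Delta_{n_0}-\Delta_{n_0+m})-\alpha\sum(\mathbf A_{k+1}-\bar{\mathbf A})\Delta_k .
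$$

The summands of each sum are orthogonal in $L^2$. By A2, the last term has second moment at most $2\alpha^2\sum D_k\le U+4\alpha^3\sigma^2m$.

Apply $\Sigma^{1/2}\bar{\mathbf A}^{-1}$ to both sides. By (2), this matrix has norm at most $1/((1-\gamma)\sqrt\lambda)$. We get

$$
\mathbb E^{1/2}\big[\|\bar\theta_n-\theta_\star\|_\Sigma^2\big]\le\sqrt{\frac{\operatorname{Tr}\Sigma^{\rm opt}}m}
+\frac1{(1-\gamma)\sqrt\lambda}\left(2\sigma\sqrt{\frac\alpha m}+\frac{3\sqrt U}{\alpha m}\right).
$$

Substituting $\sigma\le2R$ and $\rho=(1-\gamma)\lambda$ gives (6). $\square$

## Appendix D. Proof of Theorem 5

Let $Z_j=(s_{jq},a_{jq},s_{jq+1})$. The trajectory up to $s_{(j-1)q+1}$ determines $Z_1,\dots,Z_{j-1}$, and $s_{jq}$ comes $q-1$ steps later. By TD3 and the invariance of $\mu$, the conditional law of $Z_j$ given $Z_1,\dots,Z_{j-1}$ differs in total variation from the law in TD1 by at most

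$$
4^{-\lfloor(q-1)/t_{\rm mix}\rfloor}\le4^{1-q/t_{\rm mix}}\le4\delta/n .
$$

Let $Q_j$ be the law of $Z_1,\dots,Z_j$ followed by $N-j$ independent tuples drawn as in TD1. Then $\mathrm d_{\rm TV}(Q_j,Q_{j-1})\le4\delta/n$. Since $n/\delta>4$, we have $q\ge2$, and so $\mathrm d_{\rm TV}(Q_N,Q_0)\le4\delta/q\le2\delta$. Applying (12) under $Q_0$ proves the first claim.

For (7), note that $\ell\le2L$ and $N\ge n/(2q)\ge n/(4t_{\rm mix}L)$. There are two cases.

- If $N\ge\ell$, the first two terms of $\mathcal E(N,\ell)$ are each at most $R\sqrt{\ell/N}/((1-\gamma)\lambda)$. Substituting the value of $\alpha$ and the bounds on $\ell$ and $N$ gives (7).
- If $N<\ell$, then $n\le8t_{\rm mix}L^2$, so the right side of (7) is at least a constant times $R/\lambda+\|\Delta_0\|$. Also $\alpha N\le1/16$, so for all $k\le N$ we have, almost surely,
$$
\|\Delta_k\|_\Sigma\le\|\Delta_k\|\le(1+2\alpha)^N\big(\|\Delta_0\|+2\alpha NR/\sqrt\lambda\big)\lesssim\|\Delta_0\|+R/\sqrt\lambda .
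$$
Thus (7) holds in this case too. $\square$
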